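# Almost linear cost bounds for stochastic Galerkin approximations on total degree and related spaces, uniformly in the number of parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the arithmetic cost of the stochastic Galerkin finite element method for uniformly elliptic PDEs whose coefficient depends non-affinely on $N$ independent parameters. The parameters may be uniformly distributed or, more generally, have orthonormal polynomials whose maxima grow at most exponentially with the degree. Let $M$ be the dimension of an isotropic or weighted total degree, tensor product, Smolyak or hyperbolic cross space. For every $\theta>0$ we construct random nodes at which any polynomial of the space can be evaluated exactly, and from which the orthogonal projection of any square integrable function can be estimated without bias and with bounded variance. Both tasks take $C_\theta M^{1+\theta}$ operations, where $C_\theta$ is independent of $N$ and of the degree.

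Given an optimal preconditioner for the $J_h$ spatial unknowns, this yields a solver whose root mean square error is at most a constant times the error of the untruncated Galerkin approximation, plus a tolerance $\varepsilon$. Its cost is $\mathcal O(J_hM^{1+\theta}\log(1/\varepsilon))$ when the coefficient is a function of a fixed number of polynomials from the space. For other coefficients, this is multiplied by the cost of forming a node and evaluating the coefficient there. No smoothness or decay in the parameters is assumed. Operations are counted in exact arithmetic, with univariate random draws at unit cost.

## 1. Introduction

Stochastic Galerkin (SG) methods approximate the solution of a parameterized elliptic PDE by its energy projection onto a space of $M$ multivariate polynomials. They are therefore optimal per degree of freedom. Whether they are also efficient per floating point operation (FLOP) is less clear, because the $M$ spatial problems are coupled. Stochastic collocation (SC) methods have no such coupling.

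Dexter, Webster and Zhang [9] studied this question for the space of total degree $p$ in $N$ variables, of dimension $M_p=\binom{N+p}{N}$. They expand the coefficient in orthogonal polynomials, truncate the expansion, and count the nonzero triple products. For affine coefficients, one iteration then costs essentially $J_hM_p$ FLOPs, where $J_h$ is the number of spatial unknowns. For transcendental coefficients their bound is cubic in the polynomial dimension. The parametric factor in the $\varepsilon$-complexity thus rises from $[\log(1/\varepsilon)]^N$ to $[\log(1/\varepsilon)]^{3N}$, while the exponent for SC stays at $N$ [14]. They conclude that strong nonlinearity makes SG uncompetitive.

This paper asks whether that penalty is intrinsic. For fixed $N$ it can be reduced by tensor Gauss quadrature [8]. That approach needs $(p+1)^N$ nodes, however, and the ratio of this number to $M_p$ tends to $N!$ as $p\to\infty$. Tensor formats [10] rely on small ranks. Operator compression gives almost optimal adaptive methods for analytic functions of a decaying multilevel expansion [1]. These results do not give a cost close to $M_p$ for all $N$ and $p$.

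The same difficulty arises when one merely approximates a given function. Importance sampling [21, 23] and weighted least squares [5, 7] attain near-best $L^2$ errors from almost linearly many nodes in any dimension, but their dense matrices cost at least $M^2$ operations. Faster solvers are available for full tensor product spaces [13]. Sparse grid interpolation is fast [19], but its error bounds involve the uniform norm and growing Lebesgue constants [4]. Lattice methods are fast for trigonometric polynomials [20]. For algebraic polynomials, these methods and sparse transforms [6] incur factors exponential in the number of variables in a basis function. When $p$ and $N$ are comparable, such a factor is a fixed power of $M_p$.

Our main result, Theorem 4.1, removes these losses. For Legendre polynomials, and more generally under assumption (A2) below, it provides a randomized transform that is stable in mean square and costs $M^{1+o(1)}$ operations, *uniformly in the dimension*. It applies to a class of index sets that includes the total degree, tensor product and Smolyak sets of [9], hyperbolic crosses, and their weighted versions. Theorem 4.7 converts it, given an optimal spatial preconditioner, into an SG solver with almost linear cost per iteration. Corollary 5.1 gives near-best polynomial approximation from point values at the same cost. To our knowledge, no such bound was known for total degree Legendre spaces.

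The key step is combinatorial. A total degree set is much smaller than its bounding box. Nevertheless, it can be covered by $M^{o(1)}$ Cartesian products of size $M^{1+o(1)}$, provided that the variables are grouped differently in different products. We choose the groups so that each factor is small, univariate, or of low degree, and each of these types has a fast sampling rule. Every coefficient is then estimated on the grid belonging to its own product.

Several ingredients are known. Correcting an approximation with fresh importance samples of its residual is due to Wasilkowski and Woźniakowski [23]; see also [18, 21]. Galerkin iterations based on point values of the residual appear in [16]. Lemma 4.3 is a form of the unidirectional principle for sparse grids [2]. Lemma 4.5 combines differences between two independent samples, as in the Efron–Stein inequality [12], with random hashing of Walsh coefficients [17].

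The paper is arranged as follows. In §2 we state the problem and the cost model. In §3 we define the discretization, the index sets and the iteration. In §4 we construct the transform and derive the cost bounds. In §5 we treat the non-intrusive case and compare with earlier estimates.

## 2. Problem setting

We consider
$$
-\nabla\cdot(a(x,y)\nabla u(x,y))=f(x)\ \text{ in }D,\qquad u(x,y)=0\ \text{ on }\partial D, \tag{1}
$$
where $D\subset\mathbb R^d$ is a bounded Lipschitz domain and $f\in L^2(D)$. The parameter $y\in\Gamma=\prod_{i=1}^N\Gamma_i$ has a probability density $\varrho=\prod_i\varrho_i$ with finite moments. Let $\psi_{i,n}$ be the orthonormal polynomials of $\varrho_i$, and set $\Psi_\nu(y)=\prod_i\psi_{i,\nu_i}(y_i)$. We write $\|\cdot\|$ for the norm of $L^2_\varrho$ and $\hat v_\nu=\int v\Psi_\nu\varrho\,dy$. For a multi-index, $|\nu|=\sum_i\nu_i$. The symbol $\mathbb E$ refers to the random choices of the algorithm.

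We use the following assumptions.

- **(A1)** The coefficient is measurable, and $0<a_{\min}\le a(x,y)\le a_{\max}<\infty$.
- **(A2)** There is $b\ge1$ such that $|\psi_{i,n}|\le b^n$ on $\Gamma_i$ for all $i$ and $n$.

Assumption (A2) holds with $b=\sqrt3$ for uniform parameters. It also holds for any fixed beta distribution.

We distinguish two ways of accessing the coefficient.

**Example 2.1** (The composite case). Let
$$
a(x,y)=\Phi\big(x,w_1(x,y),\dots,w_r(x,y)\big).
$$
Here $r$ is fixed, a value of $\Phi$ costs $\mathcal O(1)$ operations, and each $w_j(x,\cdot)$ is a polynomial from the approximation space with given orthogonal coefficients. For total degree $p$, this includes all affine coefficients, all polynomials of degree at most $p$, and sines, logarithms or exponentials of these; compare [9, §2].

**Example 2.2** (The general case). The coefficient is available only through point values, each of which costs $c_a$ operations.

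As in [9], arithmetic is exact. We charge one unit for an arithmetic or index operation, a comparison, a uniform random integer, or a draw from a univariate density $\psi_{i,n}^2\varrho_i$. The recurrence coefficients of the $\psi_{i,n}$, the index set and its weights are given. Remark 4.6 shows that the draws from $\psi_{i,n}^2\varrho_i$ can be dispensed with for uniform parameters.

## 3. Stochastic Galerkin finite element method

### 3.1. Parameterized finite element approximation

Finite elements with $J_h$ unknowns turn (1) into
$$
\mathbf A(y)\mathbf u_h(y)=\mathbf F .
$$
We take $\mathbf A(y)$ to be assembled with a positive spatial quadrature that has $\mathcal O(J_h)$ points and is exact for constant coefficients. Once $a(\cdot,y)$ is known at these points, a product with $\mathbf A(y)$ costs $\mathcal O(J_h)$ operations. We also need a preconditioner.

- **(A3)** There are a symmetric positive definite matrix $\mathbf P$ and known numbers $\alpha,\beta>0$ with $\alpha\mathbf P\preceq\mathbf A(y)\preceq\beta\mathbf P$ for all $y$. Applying $\mathbf P^{-1}$ costs $\mathcal O(J_h)$ operations.

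Put $\kappa=\beta/\alpha$. By (A1), an optimal multigrid preconditioner for the Laplacian gives $\kappa=\mathcal O(a_{\max}/a_{\min})$.

### 3.2. Galerkin approximation on additive index sets

Let $g_i:\mathbb N_0\to[0,\infty]$ be nondecreasing, with $g_i(0)=0$ and $g_i(1)\le1$. We call a finite set
$$
\Lambda=\Big\{\nu\in\mathbb N_0^N:\ \sum_{i=1}^Ng_i(\nu_i)\le1\Big\} \tag{2}
$$
*additive*. It is *admissible* if, in addition,
$$
g_i(n)\ge g_i(1)\log_2n\qquad\text{for all }i\text{ and all }n\ge1. \tag{3}
$$
The following sets are admissible for arbitrary weights $0<\omega_i\le1$ and degrees $p_i\ge1$.

| Index set | $g_i(n)$ for $n\ge1$ |
|---|---|
| Total degree | $\omega_in$ |
| Tensor product | $0$ if $n\le p_i$, and $\infty$ otherwise |
| Smolyak | $\omega_i\max\{1,\lceil\log_2n\rceil\}$ |
| Hyperbolic cross | $\omega_i\log_2(n+1)$ |

Throughout, we write
$$
M=\#\Lambda,\qquad \ell=1+\lceil\log_2M\rceil .
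$$
An additive set is *lower*: if $\nu\in\Lambda$ and $\mu\le\nu$, then $\mu\in\Lambda$. Hence each $\nu\in\Lambda$ has fewer than $\ell$ nonzero entries, and we store only those. Since $g_i(1)\le1$, we also have $N<M$.

Let $\mathcal P_\Lambda=\operatorname{span}\{\Psi_\nu:\nu\in\Lambda\}$, and let $\Pi$ be the orthogonal projection of $L^2_\varrho$ onto it. For $\mathbb R^{J_h}$-valued functions, set
$$
\|\mathbf v\|_A^2=\int_\Gamma\mathbf v^T\mathbf A(y)\mathbf v\,\varrho\,dy,\qquad
\|\mathbf v\|_P^2=\int_\Gamma\mathbf v^T\mathbf P\mathbf v\,\varrho\,dy .
$$
The SG approximation $\mathbf u_\Lambda\in\mathcal P_\Lambda^{J_h}$ is defined by $\Pi(\mathbf F-\mathbf A\mathbf u_\Lambda)=0$. It is the best approximation of $\mathbf u_h$ in $\|\cdot\|_A$. The coefficient is not truncated in this definition.

### 3.3. Solving the SG system with sampled projections

A *sampled projection* consists of random nodes $y^1,\dots,y^n$ and a random matrix $\mathbf R\in\mathbb R^{\Lambda\times n}$. Each node has a law that is absolutely continuous with respect to $\varrho\,dy$. The sampled projection acts by
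$$
\mathcal Qv=\sum_{\nu\in\Lambda}\Big(\sum_{j=1}^n\mathbf R_{\nu j}v(y^j)\Big)\Psi_\nu .
$$
It has *variance $\eta$* if
$$
\mathbb E\,\mathcal Qv=\Pi v,\qquad \mathbb E\|\mathcal Qv-\Pi v\|^2\le\eta\|v\|^2\qquad\text{for every }v\in L^2_\varrho. \tag{4}
$$
It has *cost $W$* if $n\le W$ and each of the following takes at most $W$ operations:

1. drawing a description of the nodes and of $\mathbf R$;
2. evaluating any given polynomial of $\mathcal P_\Lambda$ exactly at all nodes;
3. multiplying a vector by $\mathbf R$.

The nodes need not be written out, but each must be recoverable from the description in $\mathcal O(N\ell)$ operations.

Given independent copies $\mathcal Q_0,\mathcal Q_1,\dots$, applied componentwise, we iterate
$$
\mathbf u^{(0)}=0,\qquad
\mathbf u^{(j+1)}=\mathbf u^{(j)}+\beta^{-1}\mathcal Q_j\big[\mathbf P^{-1}(\mathbf F-\mathbf A\mathbf u^{(j)})\big]. \tag{5}
$$
Because the iterate is evaluated exactly, the sampling noise is proportional to the residual. This is what allows (5) to reach the Galerkin accuracy with a fixed number of nodes per step.

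## 4. Explicit cost bounds

In §4.1 we state the bound for sampled projections. In §4.2 we build sampling rules for Cartesian products, and in §4.3 we assemble them. The cost of (5) is derived in §4.4.

### 4.1. Complexity of sampled projections

**Theorem 4.1.** *Let $\Lambda$ be additive, let $k\ge2$ be an integer, and let $H\subset\{1,\dots,N\}$. If $H\neq\emptyset$, assume (A2). Put $N_0=N-\#H$, $q=\max_{\nu\in\Lambda}\sum_{i\in H}\nu_i$, and*
$$
\mathcal W=(8b^2)^q\,(N_0+1)^{2k}\,(2\ell)^{8k}\,M^{1+1/k}, \tag{6}
$$
*where the first factor is $1$ if $H=\emptyset$. For every $0<\eta\le1$ there is a sampled projection with variance $\eta$ and cost $C\mathcal W/\eta$, where $C$ is an absolute constant.*

*Moreover, $H$ and $k$ can be chosen so that the following bounds hold.*

*(a) If (A2) holds and $\Lambda$ is admissible, then for every $\theta>0$,*
$$
\mathcal W\le C_{\theta,b}\,M^{1+\theta}.
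$$

*(b) If (A2) holds and $\Lambda$ is a total degree set with arbitrary weights, then*
$$
\mathcal W\le M\exp\big(C_b(\log M)^{2/3}\big).
$$

*(c) For every additive set and every product density with finite moments,*
$$
\mathcal W\le M\exp\big(C\sqrt{\log M\,\log(2N\ell)}\big).
$$

*The constants depend only on their subscripts.*

Parts (a) and (b) contain no dependence on $N$. Part (c) also covers Gaussian parameters, and gives $M^{1+o(1)}$ whenever $\log N=o(\log M)$.

### 4.2. Sampling rules for Cartesian products

For $I\subset\{1,\dots,N\}$, a subscript $I$ denotes restriction to the variables in $I$. In particular, $\Lambda_I=\{\nu_I:\nu\in\Lambda\}$.

A *rule* for a finite set $T\subset\mathbb N_0^I$ consists of $n$ random nodes in $\Gamma_I$, with laws absolutely continuous with respect to $\varrho_I\,dy_I$, and a random matrix $\mathbf R\in\mathbb R^{T\times n}$. We say that it has *moment $\sigma$* if $Qv=\mathbf R\,(v(y^j))_{j\le n}$ satisfies
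$$
\mathbb E\,Qv=(\hat v_\nu)_{\nu\in T},\qquad \mathbb E|Qv|_2^2\le\sigma\|v\|^2\qquad\text{for all }v\in L^2_{\varrho_I}.
$$
The rule is *$\tau$-fast* if two conditions hold:

- $\mathbf R$ can be applied in $\tau(n+\#T)$ operations;
- for every lower set $S\subset\Lambda_I$, the matrix $\mathbf V_S=[\Psi_\nu(y^j)]_{j\le n,\,\nu\in S}$ can be applied in $\tau(n+\#S)$ operations.

The set $S$ may be much larger or much smaller than $T$.

**Lemma 4.2.** *Take independent rules for $T_1,\dots,T_B$ on disjoint sets of variables, with moments $\sigma_1,\dots,\sigma_B$. The product of their node sets, together with $\mathbf R_1\otimes\dots\otimes\mathbf R_B$, is a rule for $T_1\times\dots\times T_B$ with moment $\prod_j\sigma_j$.*

*Proof.* By induction it suffices to treat $B=2$. The product nodes have absolutely continuous laws by independence. Put $G(y')=Q_2v(y',\cdot)$. Fubini's theorem gives $\mathbb E\|G\|^2\le\sigma_2\|v\|^2$, and $\mathbb EG(y')$ is the vector of coefficients of $v(y',\cdot)$. The product rule returns $Q_1G$. Now condition on $Q_2$ and apply the two properties of $Q_1$ to each component of $G$. ∎

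**Lemma 4.3.** *Suppose that $\mathbf X_j\in\mathbb R^{n_j\times m_j}$ can be applied in $\tau(n_j+m_j)$ operations for $j=1,\dots,B$. Then $\bigotimes_j\mathbf X_j$ can be applied in $2B\tau\max\{\prod_jn_j,\prod_jm_j\}$ operations.*

*Proof.* Apply one factor at a time along the fibers of the array. Each step costs at most $\tau$ times the sum of the array sizes before and after it. Take the factors with $n_j\le m_j$ first. The size then decreases from $\prod_jm_j$ and afterwards increases to $\prod_jn_j$, so it never exceeds the larger of the two. ∎

The next rule is the importance sampling estimator of [21, 23]. We use it for small factors and for univariate factors.

**Lemma 4.4.** *Every nonempty lower set $T\subset\Lambda_I$ has a rule with $n=\#T$ nodes and moment $2$, which can be drawn in $\mathcal O(n\,\#I)$ operations. It is $\mathcal O(\ell n)$-fast. If $\#I=1$, it is $\mathcal O(\ell^2)$-fast.*

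*Proof.* Let $K=\sum_{\nu\in T}\Psi_\nu^2$, so that $K\ge1$. Draw the nodes independently from $K\varrho_I/n$. To do so, choose $\nu\in T$ uniformly and draw each coordinate from $\psi_{i,\nu_i}^2\varrho_i$. Set $\mathbf R_{\nu j}=\Psi_\nu(y^j)/K(y^j)$.

Then $Qv$ is a sum of $n$ independent vectors, each with mean $(\hat v_\nu)_{\nu\in T}/n$ and second moment $\|v\|^2/n$. By Bessel's inequality,
$$
\mathbb E|Qv|_2^2\le\sum_{\nu\in T}\hat v_\nu^2+\|v\|^2\le2\|v\|^2 .
$$

A lower set $S$ involves fewer than $\#S$ nonconstant univariate polynomials, whose values at a node follow from the recurrences. Each $\Psi_\nu$ is a product of fewer than $\ell$ of them. Hence $\mathbf V_S$ can be formed and applied in $\mathcal O(\ell n\,\#S)$ operations. The case $S=T$ also covers $\mathbf R$.

For $\#I=1$ we use three standard results, valid for any given three-term recurrence:

- An expansion with $m$ terms can be converted to monomials in $\mathcal O(m\log^2(2m))$ operations [3].
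- It can then be evaluated at $n$ arbitrary points in $\mathcal O((m+n)\log^2(m+n))$ operations [15, Ch. 10].
- The transposed evaluation map has the same cost [11].

Finally, $\mathbf R=\mathbf V_T^T\operatorname{diag}(1/K(y^j))$. By the Christoffel–Darboux formula, $K$ is a known multiple of $\psi_n'\psi_{n-1}-\psi_{n-1}'\psi_n$, so its values can be computed within the same bound. ∎

The second rule treats factors of low degree in arbitrarily many variables.

**Lemma 4.5.** *Assume (A2). Let $T\subset\Lambda_I$ be a nonempty lower set with $|\nu|\le q$ for all $\nu\in T$. Then $T$ has an $\mathcal O(\ell^3)$-fast rule with fewer than $2\#T$ nodes and moment $2(8b^2)^q$. It can be drawn in $\mathcal O(\ell\,\#I)$ operations.*

*Proof.* Choose $n=2^m$ with $\#T\le n<2\#T$. Independently draw two points $y^+,y^-$ from $\varrho_I$ and uniform vectors $\lambda_i\in\mathbb F_2^m$, $i\in I$.

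For $\xi\in\{\pm1\}^I$, let $y^\xi$ be the point with coordinates $y_i^{\xi_i}$. For $A\subset I$, put $\xi^A=\prod_{i\in A}\xi_i$ and $\lambda_A=\sum_{i\in A}\lambda_i$. The nodes are $y^{\xi(z)}$, $z\in\mathbb F_2^m$, where $\xi_i(z)=(-1)^{\lambda_i\cdot z}$. Writing $A(\nu)$ for the support of $\nu$, define
$$
(Qv)_\nu=\frac{\Delta_\nu}{n}\sum_z(-1)^{\lambda_{A(\nu)}\cdot z}\,v(y^{\xi(z)}),\qquad
\Delta_\nu=\prod_{i\in A(\nu)}\big(\psi_{i,\nu_i}(y_i^+)-\psi_{i,\nu_i}(y_i^-)\big). \tag{7}
$$

*Mean.* Fix the $\lambda_i$ and $z$, and let $\xi=\xi(z)$. The points $y^\xi$ and $y^{-\xi}$ are independent, each with density $\varrho_I$. Moreover,
$$
\xi^{A(\nu)}\Delta_\nu=\prod_{i\in A(\nu)}\big(\psi_{i,\nu_i}(y_i^{\xi_i})-\psi_{i,\nu_i}(y_i^{-\xi_i})\big).
$$
Nonconstant orthogonal polynomials have mean zero, so averaging this product over $y^{-\xi}$ gives $\Psi_\nu(y^\xi)$. Hence $\mathbb E(Qv)_\nu=\hat v_\nu$.

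*Second moment.* Expand $v(y^\xi)=\sum_{A\subset I}G_A\xi^A$, where the $G_A$ depend only on $y^\pm$. Parseval's identity gives $\mathbb E\sum_AG_A^2=\|v\|^2$, and (7) becomes
$$
(Qv)_\nu=\Delta_\nu\sum_{A:\ \lambda_A=\lambda_{A(\nu)}}G_A .
$$
Exchanging $y_i^+$ and $y_i^-$ preserves their joint law and $\Delta_\nu^2$. It multiplies $G_A$ by $-1$ if $i\in A$, and leaves it unchanged otherwise. Therefore $\mathbb E[\Delta_\nu^2G_AG_{A'}]=0$ for $A\ne A'$.

For $A\ne A(\nu)$, the event $\lambda_A=\lambda_{A(\nu)}$ has probability $1/n$ and is independent of $y^\pm$. Thus
$$
\mathbb E(Qv)_\nu^2\le\mathbb E\Big[\Delta_\nu^2\Big(G_{A(\nu)}^2+\frac1n\sum_AG_A^2\Big)\Big].
$$
By (A2), $\Delta_\nu^2\le(2b)^{2q}$. A given set $A$ is the support of at most $\binom q{\#A}\le2^q$ indices of $T$. Summing over $\nu$ gives
$$
\mathbb E|Qv|_2^2\le(2b)^{2q}(2^q+1)\|v\|^2\le2(8b^2)^q\|v\|^2 .
$$

*Cost.* Formula (7) requires one fast Walsh–Hadamard transform and $\mathcal O(\ell^2)$ operations per index.

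To apply $\mathbf V_S$, write $\psi_{i,j}(y_i^{\xi_i})=c_{ij}+c'_{ij}\xi_i$ and substitute this for one variable at a time. For variable $i$, each coefficient with $\nu_i\ge1$ is distributed to the two indices obtained by setting $\nu_i$ to $0$ and to $1$. Both lie in $S$. Each index is processed fewer than $\ell$ times, and a binary search for an index costs $\mathcal O(\ell^2)$.

After $\mathcal O(\ell^3\#S)$ operations, the polynomial therefore has the form $\sum_Ad_A\xi^A$ with at most $\#S$ terms. Add up the $d_A$ with equal $\lambda_A$. One Walsh–Hadamard transform then gives the values at all nodes. ∎

### 4.3. Covering the index set by Cartesian products

*Proof of Theorem 4.1.* We proceed in six steps.

**Step 1: ranks.** Order $\Lambda_I$ by increasing $\sum_{i\in I}g_i(\nu_i)$, breaking ties lexicographically. Let $\Lambda_I[m]$ consist of its first $\min\{m,\#\Lambda_I\}$ elements. This is a lower set, because the $g_i$ are nondecreasing. For $\nu\in\Lambda$, let $\operatorname{rk}_I(\nu)\in\{1,\dots,M\}$ be the position of $\nu_I$ in this order.

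For pairwise disjoint sets $I_1,\dots,I_B$ we have
$$
\prod_{j=1}^B\operatorname{rk}_{I_j}(\nu)\le M. \tag{8}
$$
Indeed, choose in each $\Lambda_{I_j}$ any index that does not come after $\nu_{I_j}$, and set all remaining coordinates to zero. The resulting multi-index has weight at most that of $\nu$, so it lies in $\Lambda$. Different choices give different multi-indices.

**Step 2: boxes.** Let $\pi=(I_1,\dots,I_B)$ be a partition of the variables with $B\le2k$. Define the *$\pi$-box* of $\nu\in\Lambda$ as
$$
\prod_{j=1}^B\Lambda_{I_j}[2^{e_j}],\qquad e_j=\lceil\log_2\operatorname{rk}_{I_j}(\nu)\rceil .
$$
It contains $\nu$, and by (8) it has at most $4^kM$ elements. It may also contain indices outside $\Lambda$. Each $e_j$ takes at most $\ell$ values, so there are at most $\ell^{2k}$ different $\pi$-boxes.

**Step 3: a partition adapted to each index.** Number the variables outside $H$ by $1,\dots,N_0$. Given $\nu\in\Lambda$, put $i_0=0$. Define $i_j$ as the smallest $i\in\{i_{j-1}+1,\dots,N_0\}$ with
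$$
\operatorname{rk}_{\{i_{j-1}+1,\dots,i\}}(\nu)>M^{1/k},
$$
and stop when there is no such $i$. We call $i_1<\dots<i_r$ the *pivots* of $\nu$. The intervals $\{i_{j-1}+1,\dots,i_j\}$ are disjoint, so (8) gives $r\le k-1$.

Removing the pivots from $\{1,\dots,N_0\}$ leaves at most $r+1$ intervals, which we call *gaps*. By the minimality of the pivots and the stopping rule,
$$
\operatorname{rk}_I(\nu)\le M^{1/k}\qquad\text{for every gap }I. \tag{9}
$$
Let $\pi(\nu)$ consist of the pivots as singletons, the gaps, and the set $H$ if it is nonempty. It has at most $2k$ blocks.

Place two indices in the same *cell* if they have the same pivots and the same box for the resulting partition. The cells partition $\Lambda$, and their number is at most
$$
L=(N_0+1)^k\ell^{2k}.
$$
To find them, we sort at most $N_0^2+1$ sets $\Lambda_I$ and record the ranks. This takes $\mathcal O((N_0+1)^2\ell^2M)=\mathcal O(\mathcal W)$ operations.

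**Step 4: estimating the coefficients.** Fix a cell and its box. Use Lemma 4.4 on the factors belonging to pivots and gaps, and Lemma 4.5 on the factor belonging to $H$. By (9), a gap factor has at most $2M^{1/k}$ elements. All these rules are therefore $\tau$-fast with
$$
\tau=\mathcal O(\ell^3M^{1/k}).
$$
By Lemma 4.2, their product is a rule for the box with at most $2\cdot4^kM$ nodes and moment $4^k(8b^2)^q$. Of its outputs, keep only those indexed by the cell.

Doing this for every cell gives a rule for $\Lambda$ with moment
$$
\sigma=L\,4^k(8b^2)^q .
$$
Let $\mathcal Q$ be the average of $\lceil\sigma/\eta\rceil$ independent copies of this rule. Then $\mathcal Q$ satisfies (4).

By Lemma 4.3, applying the matrix of one cell costs $\mathcal O(k4^k\tau M)$ operations. Since $N<M$, this also bounds the cost of drawing its rule. Any node can be recovered from the factors in $\mathcal O(N\ell)$ operations.

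**Step 5: evaluating polynomials.** We must evaluate an arbitrary $w\in\mathcal P_\Lambda$ on the grid of every cell, including the terms of $w$ that belong to other cells.

Fix a cell, with partition $\pi=(I_1,\dots,I_B)$. Group *all* indices of $\Lambda$ according to their $\pi$-boxes. By Step 2, this splits $w$ into at most $\ell^{2k}$ polynomials. Each is supported in a product $S_1\times\dots\times S_B$ of lower sets $S_j\subset\Lambda_{I_j}$, with at most $4^kM$ elements.

The evaluation matrix of such a product on the grid of the cell is $\bigotimes_j\mathbf V_{S_j}$. The factors $S_j$ need not be small, because the definition of a $\tau$-fast rule allows every lower subset of $\Lambda_{I_j}$. By Lemma 4.3, the matrix can be applied in $\mathcal O(k4^k\tau M)$ operations.

We now multiply by the numbers of boxes, cells and copies. The cost of $\mathcal Q$ is at most a constant times
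$$
\frac{\sigma}{\eta}\,L\,\ell^{2k}\,k4^k\,\ell^3M^{1+1/k}
=\frac1\eta(8b^2)^q(N_0+1)^{2k}\,k16^k\,\ell^{6k+3}M^{1+1/k}\le\frac{\mathcal W}{\eta}.
$$
This proves the first assertion.

**Step 6: choosing $H$ and $k$.** For (a) and (b), put $t=2k^2$ and
$$
H=\{i:\ g_i(1)>1/t\}.
$$
Any $t$ variables outside $H$ can have degree one simultaneously. Hence either $N_0<t$, or $(N_0/t)^t\le\binom{N_0}{t}\le M$. In both cases $N_0+1\le2tM^{1/t}$, and so
$$
\mathcal W\le(8b^2)^q(4k^2)^{2k}(2\ell)^{8k}M^{1+2/k}. \tag{10}
$$

Suppose that (3) holds, and let $\nu\in\Lambda$. For $i\in H$ with $\nu_i\ge1$, put $x_i=\max\{1,\log_2\nu_i\}$. Then $g_i(\nu_i)\ge x_i/t$, so $\sum_ix_i\le t$. Since every $2^{x_i}$ is at least $2$,
$$
\sum_{i\in H}\nu_i\le\sum_i2^{x_i}\le\prod_i2^{x_i}\le2^t .
$$
Thus $q$ is bounded in terms of $k$ alone. Taking $k=\max\{2,\lceil4/\theta\rceil\}$ in (10) proves (a).

For a total degree set we have $q\le t$. Then (10) gives
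$$
\log(\mathcal W/M)\le C_bk^2+8k\log(2\ell)+(2/k)\log M .
$$
The choice $k=\max\{2,\lceil(\log M)^{1/3}\rceil\}$ proves (b).

For (c), take $H=\emptyset$. Then (6) gives
$$
\log(\mathcal W/M)\le8k\log(2N\ell)+(\log M)/k .
$$
Choose $k=2+\lfloor(\log M/\log(2N\ell))^{1/2}\rfloor$ and use $\log(2N\ell)=\mathcal O(\log M)$. ∎

**Remark 4.6** (Sampling for uniform parameters). Let $\Gamma_i=[-1,1]$ and $\varrho_i=1/2$, and let $\chi$ be the arcsine density. The sharpened Bernstein inequality [22] states that $\psi_j^2\varrho_i\le2\chi$ for all $j$. On gaps we may therefore draw from $\psi_j^2\varrho_i$ by rejection, at expected cost $\mathcal O(j+1)$.

On a pivot factor with $n$ elements, draw $2n$ nodes from $\chi$ instead, and use $\mathbf R_{\nu j}=(\psi_\nu\varrho_i/\chi)(y^j)/(2n)$. Since $K\varrho_i/\chi\le2n$, the moment is again $2$. The additional factor of at most $2^k$ in the number of nodes is absorbed by (6). Thus Theorem 4.1 holds for the expected cost when only uniform random numbers and elementary functions are available.

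### 4.4. ε-complexity analysis

**Theorem 4.7.** *Assume (A1) and (A3), and let $\Lambda$ and $\mathcal W$ be as in Theorem 4.1. Let $0<\delta\le1$ and $0<\varepsilon\le1/2$. Perform $\lceil4\kappa\log(1/\varepsilon)\rceil$ steps of (5) with variance $\eta=\delta/(2\kappa)$. The output $\tilde{\mathbf u}$ satisfies*
$$
\mathbb E\|\mathbf u_h-\tilde{\mathbf u}\|_A^2\le(1+\delta)\|\mathbf u_h-\mathbf u_\Lambda\|_A^2+\varepsilon^2\|\mathbf u_h\|_A^2. \tag{11}
$$
*In the setting of Example 2.1, the total work, including all evaluations of the coefficient, is*
$$
\mathcal O\big(\kappa^2\delta^{-1}J_h\,\mathcal W\log(1/\varepsilon)\big). \tag{12}
$$
*In the setting of Example 2.2, this bound is multiplied by $N\ell+c_a$. If (A2) holds and $\Lambda$ is admissible, $\mathcal W$ may be replaced by $C_{\theta,b}M^{1+\theta}$. All constants are independent of $N$ and $\Lambda$.*

*Proof.* On $\mathcal P_\Lambda^{J_h}$, define $\mathcal T=\beta^{-1}\Pi\mathbf P^{-1}\mathbf A$. We have $\langle\mathcal T\mathbf v,\mathbf w\rangle_P=\beta^{-1}\langle\mathbf v,\mathbf w\rangle_A$. Hence $\mathcal T$ has an eigenbasis that is orthogonal in both inner products, and its eigenvalues lie in $[1/\kappa,1]$. It follows that $\|I-\mathcal T\|_A\le1-1/\kappa$.

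Put $\mathbf e_j=\mathbf u_\Lambda-\mathbf u^{(j)}$ and $\mathbf r_j=\beta^{-1}\mathbf P^{-1}\mathbf A(\mathbf u_h-\mathbf u^{(j)})$. Galerkin orthogonality gives $\Pi\mathbf r_j=\mathcal T\mathbf e_j$, so
$$
\mathbf e_{j+1}=(I-\mathcal T)\mathbf e_j-(\mathcal Q_j-\Pi)\mathbf r_j .
$$
Condition on $\mathbf u^{(j)}$. The last term has mean zero. Applying (4) to the components of $\mathbf P^{1/2}\mathbf r_j$, and using $\mathbf A\mathbf P^{-1}\mathbf A\preceq\beta\mathbf A$, we obtain
$$
\mathbb E\big[\|(\mathcal Q_j-\Pi)\mathbf r_j\|_A^2\,\big|\,\mathbf u^{(j)}\big]
\le\beta\eta\|\mathbf r_j\|_P^2\le\eta\|\mathbf u_h-\mathbf u^{(j)}\|_A^2 .
$$
With $\mathcal E=\|\mathbf u_h-\mathbf u_\Lambda\|_A$, Galerkin orthogonality also gives
$$
\|\mathbf u_h-\mathbf u^{(j)}\|_A^2=\mathcal E^2+\|\mathbf e_j\|_A^2. \tag{13}
$$
Since $(1-1/\kappa)^2+\eta\le1-1/(2\kappa)$, we find
$$
\mathbb E\|\mathbf e_{j+1}\|_A^2\le\Big(1-\frac1{2\kappa}\Big)\mathbb E\|\mathbf e_j\|_A^2+\frac{\delta}{2\kappa}\mathcal E^2 .
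$$
Because $\|\mathbf e_0\|_A\le\|\mathbf u_h\|_A$, this recursion yields
$$
\mathbb E\|\mathbf e_j\|_A^2\le e^{-j/(2\kappa)}\|\mathbf u_h\|_A^2+\delta\mathcal E^2 .
$$
Together with (13), this proves (11).

In each step we evaluate the $J_h$ components of $\mathbf u^{(j)}$ at all nodes, form the preconditioned residual at each node, and apply $\mathbf R$ to its $J_h$ components. Given the values of $a$, this costs $\mathcal O(J_h\mathcal W/\eta)$.

In Example 2.1, the values of $a$ are obtained by evaluating $\mathcal O(J_h)$ further polynomials from $\mathcal P_\Lambda$ and applying $\Phi$. This has the same cost, and no node is ever written out. In Example 2.2, each node requires $\mathcal O(N\ell+J_hc_a)$ additional operations. Multiplying by the number of steps gives the stated bounds. ∎

The output consists of $J_hM$ numbers. For admissible sets under (A2), the exponent of $M$ in (12) is therefore optimal up to the arbitrarily small $\theta$.

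Now take the isotropic total degree set and a coefficient as in Example 2.1, and assume (A1)–(A3) with bounded $\kappa$. Suppose that the approximation estimates used in [9, §4.2] hold: the finite element error is $\mathcal O(h^s)$, $J_h=\mathcal O(h^{-d})$, and the Galerkin error is $\mathcal O(e^{-cp})$. By (11), the root mean square error in $L^2_\varrho(\Gamma;H_0^1(D))$ is $\mathcal O(\varepsilon)$ after
$$
\mathcal O\big(\varepsilon^{-d/s}\,M_p^{1+\theta}\,\log(1/\varepsilon)\big),\qquad p=\lceil c^{-1}\log(1/\varepsilon)\rceil, \tag{14}
$$
operations. For every fixed $N$, the exponent $3N$ of [9] is thus replaced by $N+o(1)$.

## 5. Comparison with collocation and earlier cost bounds

The same transform gives a non-intrusive method.

**Corollary 5.1.** *Assume (A2), let $\Lambda$ be admissible, and let $\theta>0$, $0<\delta\le1$ and $0<\varepsilon\le1/2$. There is a randomized linear algorithm that, for every $v\in L^2_\varrho$, returns the coefficients of a polynomial $\tilde v\in\mathcal P_\Lambda$ with*
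$$
\mathbb E\|v-\tilde v\|^2\le(1+\delta)\min_{w\in\mathcal P_\Lambda}\|v-w\|^2+\varepsilon^2\|v\|^2 .
$$
*It uses at most $C_{\theta,b}\,\delta^{-1}M^{1+\theta}\log(1/\varepsilon)$ point values and operations, with the nodes described as in §3.3.*

*Proof.* The error analysis in Theorem 4.7 does not use that $\mathbf F$ is independent of $y$. Apply it with $J_h=1$, $\mathbf A=\mathbf P=1$ and $\mathbf F=v$. ∎

Applied componentwise to $\mathbf u_h$, this is a collocation scheme with decoupled solves and almost linear reconstruction cost. Thus the intrusive and non-intrusive approaches both reach Galerkin accuracy with exponent $1+o(1)$ in $M$, under the assumptions of Theorem 4.7 and Corollary 5.1.

**Example 5.2** (Comparable degree and dimension). Take Legendre polynomials of total degree $p=N$, with $p$ even, so that $M=4^{N+o(N)}$. All triple products $\int\Psi_{\lambda+\mu}\Psi_{\mu+\nu}\Psi_{\nu+\lambda}\,\varrho\,dy$ are nonzero. If the coefficient is expanded to degree $p$, the number of triple products counted in [9] is therefore at least $M_{p/2}^3$. Stirling's formula gives the following costs per spatial unknown and iteration, for large $N$ and fixed $\kappa$ and $\delta$.

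| Approach | Cost |
|---|---|
| Tensor Gauss quadrature | at least $(p+1)^N$, superpolynomial in $M$ |
| Summation over triple products | at least $M^{2.06}$ |
| Unstructured sampling with dense matrices | at least $M^2$ |
| Interpolation of products in total degree $2p$ | at least $M_{2p}\ge M^{1.37}$ |
| Theorem 4.1(c) | $M\exp\big(\mathcal O(\sqrt{\log M\log\log M})\big)$ |

## 6. Conclusions

On admissible index sets and under (A2), polynomials can be evaluated exactly, and functions projected stably in mean square, at almost linear cost in any dimension. With an optimal spatial preconditioner, the accuracy of the untruncated SG approximation can then be reached with $J_hM^{1+o(1)}$ operations per iteration for the non-affine coefficients of Example 2.1. The cubic growth found in [9] comes from summing triple products and is not inherent in attaining that accuracy.

These results are asymptotic. The overhead in (6) is large, and we do not claim a gain at the problem sizes tested in [9]. The dependence on $\kappa$ is worse than for conjugate gradients, and rounding errors have not been analyzed. Finally, the rank inequality (8) uses the additive structure (2). Whether almost linear cost is possible for every lower set remains open.
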